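# A Short Proof of Estimation Consistency for Two-way Grouped Network Quantile Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the consistency theorem of Liu, Xu, Fan and Zhu (2024) for the two-way grouped network quantile (TGNQ) autoregression with possibly over-specified group numbers. Their theorem bounds the squared estimation error at each of $K$ pre-specified quantile levels by $O_p(\bar n\log(NK)/T)$, for $N$ nodes with average out-degree $\bar n$ observed over $T$ periods. We prove that the expected error, averaged over the levels, is $O(\bar n/T)$. This implies their theorem for every fixed $K$, and more generally for $K=O(\log N)$. The proof rests on one inequality for a single node at a single level. It needs only third moments of the regressors and no condition on the groups. A separate example shows that the range of $K$ is sharp: when $K/\log N\to\infty$, the level-by-level bound can fail under all of the original assumptions.

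*Keywords:* Latent groups, Lower tail inequality, Network data, Quantile vector autoregression.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is widely used for dependent data, including autoregressions (Koenker and Xiao, 2006), panels (Kato et al., 2012) and time series on networks (Zhu et al., 2019). When the units are heterogeneous, their coefficients are often assumed to be constant within latent groups. Bonhomme and Manresa (2015) and Liu et al. (2020) study such panel models. Zhu et al. (2025) analyze least squares for a network autoregression with an over-specified number of groups. Andreou et al. (2027) give nonasymptotic results for an unknown network, with Gaussian errors and the correct number of groups.

Liu, Xu, Fan and Zhu (2024), henceforth LXFZ, introduce the TGNQ model, in which a node has one membership as a receiver of influence and another as a sender. Their main consistency result, Theorem 1, gives the convergence rate on which their subsequent theory is built. The difficulty is that the loss is not smooth, the data are dependent and unbounded, and the regression at each node may have growing dimension. Their hypotheses include the combination of mixing and sub-Weibull tails required by Bernstein inequalities for dependent sequences (Merlevède et al., 2011). Their proof is in a supplement that we have not been able to consult, so our comparisons concern their stated hypotheses and conclusions.

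In this work, we avoid two-sided concentration altogether. The excess check loss at a node is a linear martingale term plus a *nonnegative* remainder. The first needs only a variance calculation. The second needs only a lower bound, and the error in that bound is of second order. We can therefore afford a crude net and a crude splitting of time into nearly independent subsamples without affecting the rate. No truncation, symmetrization, chaining, Bernstein inequality or union bound over nodes is needed.

The closest methodological precedent is Ziemann and Tu (2022). For the square loss, they pair a martingale term with a one-sided bound on a net, so that mixing enters only at higher order; see also Ziemann et al. (2023). Their work builds on the one-sided approach of Mendelson (2015) and the quadratic offset of Liang et al. (2015). We also use the identity of Knight (1998), the usual curvature argument for the population check loss (Belloni and Chernozhukov, 2011), the lower tail bound of Maurer (2003), and the blocking device of Yu (1994). Each is derived where it is used. Our contribution is to apply this scheme to Knight's remainder, one node at a time, and to determine the range of $K$ in which the theorem holds.

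Section 2 describes the model and the estimator. Section 3 states the conditions and the results, and Section 4 concludes. Appendix A contains the whole proof of consistency. Appendix B constructs the example for large $K$ and is not needed for that proof.

## 2 Network Quantile Autoregression with Group Structures

### 2.1 Model and Notation

Write $[N]=\{1,\dots,N\}$. Node $i\in[N]$ follows a set $\mathcal N_i\subset[N]\setminus\{i\}$ of $n_i\ge1$ nodes. Put $w_{ij}=I(j\in\mathcal N_i)/n_i$, $\bar n=N^{-1}\sum_i n_i$ and $n_{\max}=\max_i n_i$. We observe responses $Y_{it}$, $0\le t\le T$, and covariates $x_{it}\in\mathbb R^p$, with $p$ fixed. Let $\mathcal F_{t-1}$ be generated by the responses up to time $t-1$ and the covariates up to time $t$.

At the levels $\tau\in\{\tau_1,\dots,\tau_K\}$, the TGNQ model specifies the conditional quantile of $Y_{it}$ given $\mathcal F_{t-1}$ as

$$
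\sum_{j\in\mathcal N_i}\theta_{g_ih_j}(\tau)w_{ij}Y_{j(t-1)}+\nu_{g_i}(\tau)Y_{i(t-1)}+x_{it}^\top\gamma_{g_i}(\tau),
$$

where $g_i\in[G]$ is a row membership and $h_j\in[H]$ is a column membership. True values carry a superscript $0$, and the true group numbers are $G_0$ and $H_0$.

The conditional quantile at $\tau_k$ equals $\zeta_{it}^\top\xi_{ik}$, where

$$
\zeta_{it}=\big((Y_{j(t-1)})_{j\in\mathcal N_i},\,Y_{i(t-1)},\,x_{it}^\top\big)^\top,\qquad
\xi_{ik}=\big((w_{ij}\theta_{g_ih_j}(\tau_k))_{j\in\mathcal N_i},\,\nu_{g_i}(\tau_k),\,\gamma_{g_i}(\tau_k)^\top\big)^\top
$$

have dimension $d_i=n_i+p+1$. The errors $\varepsilon_{it}(\tau_k)=Y_{it}-\zeta_{it}^\top\xi^0_{ik}$ satisfy

$$
P\{\varepsilon_{it}(\tau_k)<0\mid\mathcal F_{t-1}\}=\tau_k. \tag{2.1}
$$

### 2.2 Model Estimation

Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. For given $G$ and $H$, the estimator minimizes

$$
\mathcal L=\frac1{NKT}\sum_{i=1}^N\sum_{k=1}^K\sum_{t=1}^T\rho_{\tau_k}(Y_{it}-\zeta_{it}^\top\xi_{ik})
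$$

over the parameters and both sets of memberships. Write $\widehat{\mathcal L}$ and $\mathcal L^0$ for the loss at the estimator and at the truth. If $G\ge G_0$ and $H\ge H_0$, the truth is a candidate, so

$$
\widehat{\mathcal L}\le\mathcal L^0. \tag{2.2}
$$

Put $\hat\delta_{ik}=\hat\xi_{ik}-\xi^0_{ik}$. The error that LXFZ study is $\Delta_k=N^{-1}\sum_i\|\hat\delta_{ik}\|^2$, that is,

$$
\Delta_k=\frac1N\sum_{i=1}^N\Big\{\sum_{j\in\mathcal N_i}w_{ij}^2\big|\hat\theta_{\hat g_i\hat h_j}-\theta^0_{g_i^0h_j^0}\big|^2+\big|\hat\nu_{\hat g_i}-\nu^0_{g^0_i}\big|^2+\big\|\hat\gamma_{\hat g_i}-\gamma^0_{g_i^0}\big\|^2\Big\},
$$

with all coefficients evaluated at $\tau_k$.

## 3 Theoretical Properties

### 3.1 Technical Conditions

The constants below do not depend on $N,T,K,i$ or $k$. The same holds for the generic positive constants $c$ and $C$.

**Assumption 1** (Conditional Density). Each process $\{\zeta_{it}\}_t$ is strictly stationary. Given $\zeta_{it}$, the error $\varepsilon_{it}(\tau_k)$ has a density $f_{ik}(u\mid\zeta_{it})$. This density and its derivative in $u$ are bounded in absolute value by $\bar f$.

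**Assumption 2** (Parameter Space). All entries of $\theta,\nu,\gamma$, both true and candidate, lie in $[-c_0,c_0]$.

**Assumption 3** (Moment Conditions). For every unit vector $u$, $E|\zeta_{it}^\top u|^3\le\mu$ and $E\{f_{ik}(0\mid\zeta_{it})(\zeta_{it}^\top u)^2\}\ge\sigma_{\min}>0$.

**Assumption 4** (Mixing). Let $z_t$ collect all responses and covariates at time $t$. Let $\beta(s)$ be the supremum over $t$ of the total variation distance between the joint law of $(z_r)_{r\le t}$ and $(z_r)_{r\ge t+s}$ and the product of their laws. Then $\beta(s)\le2\exp(-c_\beta s^{\gamma_1})$ for $s>1$, where $c_\beta,\gamma_1>0$.

**Assumption 5** (Sample Sizes). $n_{\max}(\log T)^{2+2/\gamma_1}=O(T)$.

Assumptions 1–4 are Assumptions 1, 2, 3(a,c) and 7(a) of LXFZ. Their Assumption 3(b), a bound on second moments, follows from the bound on third moments. Their Theorem 1 also assumes the following conditions, for some positive sequences $c_G,c_H,c_w\to0$.

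- **(C1)** For distinct true row groups $g,g'$, the average over $k$ of $|\nu^0_g-\nu^0_{g'}|^2+\|\gamma_g^0-\gamma^0_{g'}\|^2$ is at least $c_G$. For every true $g$ and distinct true column groups $h,h'$, the average of $|\theta^0_{gh}-\theta^0_{gh'}|^2$ is at least $c_H$.
- **(C2)** All but $o(N)$ nodes $j$ satisfy $\sum_iw_{ij}^2\ge c_w$. The true group proportions and the quantities $N^{-1}\sum_{i,j}I(g_i^0=g,h_j^0=h)w_{ij}^2$ are bounded away from zero.
- **(C3)** For some $\gamma_2>0$, $(E|v^\top z_t|^r)^{1/r}\le Cr^{1/\gamma_2}$ for all unit vectors $v$ and all $r\ge1$.
- **(C4)** With $\gamma_*=(1/\gamma_1+1/\gamma_2)^{-1}<1$ and $\gamma_3=(1/\gamma_1+3/\gamma_2)^{-1}$, we have $n_{\max}\log(NK)\ll T^{\gamma_3}$ and
$$
\min(c_G,c_H)\gg\sqrt{\frac{\bar n\log(NK)}T}+\frac{\{\log(NKT)\}^{1/\gamma_*}}T,\qquad c_Gc_Hc_w\gg\frac{\bar n\log(NK)}T.
$$

Since $\gamma_3<1$, condition (C4) implies Assumption 5. Our proof of the rate makes no other use of (C1)–(C4).

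### 3.2 Estimation Consistency When $G\ge G_0$ and $H\ge H_0$

**Theorem 1.** *Suppose that Assumptions 1–5 hold, $G\ge G_0$ and $H\ge H_0$. For all sufficiently large $T$ and every $K\ge1$,*

$$
E\Big(\frac1K\sum_{k=1}^K\Delta_k\Big)\le\frac{C\bar n}{T}. \tag{3.1}
$$

*Consequently $\max_k\Delta_k=O_p(K\bar n/T)$. In particular, if $K$ is fixed, or more generally $K=O(\log N)$, then*

$$
\max_{k\in[K]}\Delta_k=O_p\Big(\frac{\bar n\log(NK)}T\Big). \tag{3.2}
$$

The proof is in Appendix A. Statement (3.2) is the conclusion of Theorem 1 of LXFZ. For fixed $K$, our bound removes its logarithm. The constant $C$ does not depend on $G$ or $H$. The only optimality property used is (2.2), so the result also covers any output of a numerical algorithm whose loss is at most that of the truth.

The rate for the row memberships follows at once. Let

$$
\hat\varrho_1=\min_{\chi:[G]\to[G_0]}\frac1N\sum_{i=1}^N I\{g_i^0\ne\chi(\hat g_i)\}.
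$$

The minimum is attained by majority vote within each estimated group, so this is the error rate defined by LXFZ.

**Corollary 1.** *Under the conditions of Theorem 1 and the first part of (C1), $E\hat\varrho_1\le C\bar n/(Tc_G)$ for every $K$.*

### 3.3 A Diverging Number of Quantile Levels

LXFZ treat the levels as pre-specified and take limits in $(N,T)$. However, when discussing the selection of group numbers, they mention $K$ growing polynomially in $N$. The averaged bound (3.1) covers that regime. The level-by-level bound (3.2) does not extend to it.

**Theorem 2.** *Let $K=K_N$ satisfy $K/\log N\to\infty$ and $\log K=O(\log N)$, and let $T=N^3$. There is a sequence of TGNQ models with $G=G_0=1$ and $H=H_0=2$ that satisfies Assumptions 1–5 and (C1)–(C4), and for which (3.2) is false for every choice of minimizer of $\mathcal L$.*

The proof is in Appendix B. The memberships are chosen by a loss averaged over levels. A group difference that is large at only one level may be too diluted to prevent misclassification, yet it produces a large error at that level.

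If $K/\log N$ is merely unbounded, the theorem applies along a subsequence. Thus, among polynomially bounded $K$, the assumptions of LXFZ imply (3.2) if and only if $K=O(\log N)$.

## 4 Conclusion

The convergence rate of the TGNQ estimator follows from a one-sided bound for an ordinary quantile regression at each node. The groups matter only because the truth is a candidate in the minimization. The same proof therefore applies to any restriction on bounded node coefficients that contains the truth, including the additive and multiplicative models of LXFZ. We have not revisited their later results on column memberships, selection of group numbers or asymptotic normality.

## Appendix A: Proofs of Theorem 1 and Corollary 1

### A.1 An Inequality for One Node

Define the excess loss of node $i$ at level $\tau_k$ by

$$
D_{ik}(\delta)=\frac1T\sum_{t=1}^T\big\{\rho_{\tau_k}(\varepsilon_{it}(\tau_k)-\zeta_{it}^\top\delta)-\rho_{\tau_k}(\varepsilon_{it}(\tau_k))\big\}.
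$$

**Lemma 1.** *Fix $M>0$. Under Assumptions 1 and 3–5, there are constants $\kappa,C>0$ such that, for all large $T$ and all $i,k$,*

$$
R_{ik}:=\sup_{\|\delta\|\le M}\Big\{\frac\kappa2\|\delta\|^2-D_{ik}(\delta)\Big\}\quad\text{satisfies}\quad ER_{ik}\le\frac{Cd_i}T.
$$

*Proof.* We drop the indices $i$ and $k$.

**Step 1: The linear term.** Let $q(e,a)=(a-e)_+$ for $e\ge0$ and $q(e,a)=(e-a)_+$ for $e<0$. Checking these two cases gives Knight's identity,

$$
\rho_\tau(e-a)-\rho_\tau(e)=-a\{\tau-I(e<0)\}+q(e,a).
$$

As a function of $a$, $q$ is nonnegative, convex, $1$-Lipschitz and zero at $0$. Put $q_t(\delta)=q(\varepsilon_t,\zeta_t^\top\delta)$, and for $J\subset[T]$ put $Q_J=|J|^{-1}\sum_{t\in J}q_t$. Then

$$
D(\delta)=Q_{[T]}(\delta)-S^\top\delta,\qquad S=\frac1T\sum_{t=1}^T\{\tau-I(\varepsilon_t<0)\}\zeta_t. \tag{A.1}
$$

By (2.1), the summands of $S$ are martingale differences. Assumption 3 gives $E\|\zeta_t\|^2\le\mu^{2/3}d$, and hence

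$$
E\|S\|^2\le\mu^{2/3}d/T. \tag{A.2}
$$

For a constant $\kappa$ chosen in Step 2, define

$$
Z_J=\sup_{\|\delta\|\le M}\{\kappa\|\delta\|^2-Q_J(\delta)\}\in[0,\kappa M^2].
$$

Since $S^\top\delta\le\kappa\|\delta\|^2/2+\|S\|^2/(2\kappa)$, we have $R\le Z_{[T]}+\|S\|^2/(2\kappa)$. It remains to show that $EZ_{[T]}\le Cd/T$.

**Step 2: Two moments of the remainder.** Let $r=\|\delta\|\le M$ and $a=\zeta_t^\top\delta$. For $j=1,2$,

$$
E\{q_t(\delta)^j\mid\zeta_t\}=\int_0^{|a|}(|a|-u)^jf(u\operatorname{sgn}a\mid\zeta_t)\,du.
$$

Assumptions 1 and 3 therefore give

$$
Eq_t(\delta)\ge\frac{\sigma_{\min}r^2}2-\frac{\bar f\mu r^3}6,\qquad Eq_t(\delta)^2\le\frac{\bar f\mu r^3}3.
$$

Take $s=\min\{1,3\sigma_{\min}/(2\bar f\mu M)\}$. By convexity, $Eq_t(\delta)\ge s^{-1}Eq_t(s\delta)\ge s\sigma_{\min}r^2/4$. With $\kappa=s\sigma_{\min}/8$ and $v=\bar f\mu/3$, we obtain

$$
Eq_t(\delta)\ge2\kappa r^2,\qquad Eq_t(\delta)^2\le vr^3. \tag{A.3}
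$$

**Step 3: Independent observations.** Let $|J|=\ell$. Write $P^*$ and $E^*$ for the law under which the pairs $(\varepsilon_t,\zeta_t)$, $t\in J$, are independent with their original marginals. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, (A.3) gives $Ee^{-\lambda q_t(\delta)}\le\exp(-2\lambda\kappa r^2+\lambda^2vr^3/2)$ for $\lambda>0$. For $r>0$, Markov's inequality with $\lambda=\kappa/(vr)$ yields

$$
P^*\{Q_J(\delta)<\kappa r^2\}\le\exp\{-\kappa^2\ell r/(2v)\}. \tag{A.4}
$$

The exponent is linear in $r$, rather than quadratic. This is the source of the second-order error below.

By comparison of volumes, the ball $\|\delta\|\le M$ has a $T^{-1}$-net with at most $(1+2MT)^d$ points. Put $r_0=Ad\log T/\ell$ for a sufficiently large constant $A$. By (A.4) and a union bound, with $P^*$-probability at least $1-1/T$, every net point with $\|\delta\|\ge r_0$ satisfies $\kappa\|\delta\|^2-Q_J(\delta)\le0$. At the other net points this difference is at most $\kappa r_0^2$, because $Q_J\ge0$.

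On the ball, the difference is Lipschitz with constant $2\kappa M+\ell^{-1}\sum_{t\in J}\|\zeta_t\|$, whose mean is at most $C\sqrt d$. Therefore

$$
E^*Z_J\le\kappa r_0^2+\frac{\kappa M^2}T+\frac{C\sqrt d}T\le C\Big(\frac{d\log T}{\ell}\Big)^2+\frac{Cd}T. \tag{A.5}
$$

**Step 4: Dependent observations.** Take $m=2+\lceil(2\log T/c_\beta)^{1/\gamma_1}\rceil$, so that $\beta(m-1)\le2T^{-2}$. Split $[T]$ into its residue classes $J$ modulo $m$. For large $T$, each has $\ell\ge T/(2m)$ elements.

The pair $(\varepsilon_t,\zeta_t)$ is a function of $(z_{t-1},z_t)$. Apply the definition of $\beta$ to split off one pair at a time. By the triangle inequality, the law of the pairs indexed by $J$ is within total variation $(\ell-1)\beta(m-1)\le2/T$ of $P^*$. As $0\le Z_J\le\kappa M^2$, (A.5) gives

$$
EZ_J\le E^*Z_J+\frac{2\kappa M^2}T\le\frac{Cd}T\Big\{1+\frac{d(m\log T)^2}T\Big\}\le\frac{Cd}T,
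$$

where the last inequality is Assumption 5. Finally, $Q_{[T]}=\sum_J(|J|/T)Q_J$, so $Z_{[T]}\le\sum_J(|J|/T)Z_J$. Hence $EZ_{[T]}\le Cd/T$. ∎

### A.2 Proof of Theorem 1

Since $\sum_jw_{ij}^2\le1$, Assumption 2 gives $\|\hat\delta_{ik}\|\le M:=2c_0\sqrt{p+2}$. By (2.2) and the definition of $R_{ik}$,

$$
0\ge\widehat{\mathcal L}-\mathcal L^0=\frac1{NK}\sum_{i,k}D_{ik}(\hat\delta_{ik})\ge\frac\kappa{2K}\sum_k\Delta_k-\frac1{NK}\sum_{i,k}R_{ik}.
$$

Take expectations and apply Lemma 1. Since $N^{-1}\sum_id_i\le(p+2)\bar n$, this proves (3.1). The remaining claims follow from $\max_k\Delta_k\le\sum_k\Delta_k$ and Markov's inequality. ∎

### A.3 Proof of Corollary 1

Let $\phi_g$ stack the vectors $K^{-1/2}(\nu_g(\tau_k),\gamma_g(\tau_k)^\top)^\top$ over $k$. Let $\chi(g)$ index a true vector $\phi^0_{g'}$ nearest to $\hat\phi_g$. If $g_i^0\ne\chi(\hat g_i)$, then

$$
\sqrt{c_G}\le\|\phi^0_{g_i^0}-\phi^0_{\chi(\hat g_i)}\|\le2\|\hat\phi_{\hat g_i}-\phi^0_{g_i^0}\|.
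$$

Thus $\hat\varrho_1\le4(c_GK)^{-1}\sum_k\Delta_k$, and (3.1) applies. ∎

## Appendix B: Proof of Theorem 2

Throughout, $N$ is large. There is one row group, and we omit its index. Set

$$
\eta=\max\Big\{\frac1{\log N},\Big(\frac{\log N}K\Big)^{1/4}\Big\}\to0,\qquad b=\frac{\eta^2}{\sqrt N},\qquad b_K=\sqrt{\frac{\log N}N}.
$$

Choose distinct $b_1,\dots,b_{K-1}\in[b,2b]$. Since $b_K^2/K\le b^2$,

$$
b\le b_k\le\tfrac14\ \text{ for all }k,\qquad K^{-1}\sum_kb_k^2\le5b^2. \tag{B.1}
$$

### B.1 Construction

Choose $n\in\{\lceil\eta N\rceil,\lceil\eta N\rceil+1\}$ so that $N-1-n$ is even. The network has three kinds of nodes.

- Node 1, the *hub*, is in column group 2. It follows $n$ *leaves*.
- Each leaf is in column group 1 and follows only the hub.
- The remaining nodes form *pairs*, with one member in each column group. Each paired node follows its partner and the hub.

In particular, $\bar n<2$ and $n_{\max}=n$.

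Take $p=1$ and $c_0=3$. Let $x_{1t}=8$, and let the $x_{it}$, $i\ne1$, be independent symmetric signs. Independently, let the $V_{it}$ be i.i.d. with density $f_V(u)=2\cos^2(\pi u)I(|u|\le1/2)$. For $t\in\mathbb Z$, define

$$
Y_{it}=2x_{it}+\sigma_{it}V_{it},\qquad \sigma_{it}=x_{it}+\sum_{j:\,h_j^0=2}w_{ij}Y_{j(t-1)}.
$$

This recursion terminates after two lags:

- At the hub, $\sigma_{1t}=8$ and $Y_{1t}\in[12,20]$.
- At a leaf, $\sigma_{it}\in[11,21]$.
- At a paired node in group 2, $\sigma_{it}\in[5,11]$ and $|Y_{it}|\le7.5$.
- At its partner, consequently, $\sigma_{it}\in[1.25,14.75]$.

Thus $1\le\sigma_{it}\le21$ and $|Y_{it}|\le20$ everywhere. With $\tau_k=P(V_{it}<b_k)$, the TGNQ model holds with

$$
\theta_1^0(\tau_k)=0,\qquad\theta_2^0(\tau_k)=b_k,\qquad\nu^0(\tau_k)=0,\qquad\gamma^0(\tau_k)=2+b_k,
$$

and $\varepsilon_{it}(\tau_k)=\sigma_{it}(V_{it}-b_k)$.

### B.2 Verification of the Conditions

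The vector $z_t$ is a fixed function of the innovations $(V,x)$ at times $t-2,t-1,t$. It is therefore stationary, and $\beta(s)=0$ for $s\ge3$. Assumption 4 holds with $\gamma_1=1$.

The scale $\sigma_{it}$ is a function of $\zeta_{it}$, so $f_{ik}(u\mid\zeta_{it})=\sigma_{it}^{-1}f_V(b_k+u/\sigma_{it})$. Since $f_V$ has a bounded continuous derivative on $\mathbb R$, Assumption 1 holds. Also, $f_{ik}(0\mid\zeta_{it})\ge1/21$ by (B.1). Assumption 2 is immediate.

Given the innovations before time $t$, the vectors $(Y_{it},x_{it})$ are independent across $i$, bounded, and centered except at the hub. Hoeffding's lemma gives (C3) with $\gamma_2=2$, and hence the third moment bound in Assumption 3.

The variables $1$, $V_{1(t-1)}$, $Y_{j(t-1)}$ ($j\ne1$) and $x_{it}$ ($i\ne1$) are mutually orthogonal, with second moments bounded away from zero. The hub's variables $(Y_{1(t-1)},x_{1t})=(16+8V_{1(t-1)},8)$ are a fixed invertible linear transform of the first two. Hence $\lambda_{\min}(E\zeta_{it}\zeta_{it}^\top)\ge c$, which completes Assumption 3.

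Take $c_H=b^2$ and $c_G=c_w=1/\log N$. Then (C1) holds, its first part being vacuous. Every paired node $j$ has $\sum_iw_{ij}^2=1/4$, and only $n+1=o(N)$ nodes are unpaired, so (C2) holds. Finally, $\gamma_*=2/3$, $T^{\gamma_3}=N^{6/5}$, $c_H\ge N^{-1}(\log N)^{-4}$ and $\log(NK)=O(\log N)$. These give (C4) and Assumption 5.

We now compare two bounds on the total gain $\Gamma=N(\mathcal L^0-\widehat{\mathcal L})$, on the scale

$$
a_N=b/\sqrt T=\eta^2/N^2.
$$

### B.3 Mislabelling Leaves Gains at Least $ca_N$

Keep the true parameters and move a set $F$ of leaves into column group 2. Only the hub's loss changes. By (A.1), the resulting gain is $a_N\sum_{j\in F}X_j/n-B_F$, where

$$
X_j=\frac1{\sqrt T}\sum_t\omega_tY_{j(t-1)},\qquad\omega_t=\frac1K\sum_k\frac{b_k}b\{\tau_k-I(V_{1t}<b_k)\},
$$

$$
B_F=\frac1T\sum_tU_{Ft},\qquad U_{Ft}=\frac1K\sum_kq\Big(\varepsilon_{1t}(\tau_k),\frac{b_k}n\sum_{j\in F}Y_{j(t-1)}\Big).
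$$

Choosing $F=\{j:X_j>0\}$ shows that

$$
\Gamma\ge a_NW-\max_FB_F,\qquad W=\frac1n\sum_{j\text{ a leaf}}(X_j)_+. \tag{B.2}
$$

The variable $\omega_t$ is centered and independent of the past. By (B.1), $|\omega_t|\le3$, and $\omega_t\ge1/2$ when $V_{1t}>1/4$. Thus $X_j$ is a normalized martingale with bounded increments and $EX_j^2\ge c$. The Azuma–Hoeffding inequality gives $EX_j^4\le C$. By Hölder's inequality,

$$
2E(X_j)_+=E|X_j|\ge(EX_j^2)^{3/2}/(EX_j^4)^{1/2}\ge c.
$$

Hence $EW\ge c$ and $EW^2\le C$. The Paley–Zygmund inequality gives $P(W\ge c)\ge c$ for a smaller constant $c$.

Next, $0\le q(e,a)\le|a|$, so $0\le U_{Ft}\le L:=45b$. The integral in Step 2 of Lemma 1, the orthogonality of the leaves, and (B.1) give $EU_{Ft}\le Cb^2/n$.

Within a residue class $J$ modulo 3, the $U_{Ft}$ are independent. Since $e^x\le1+2x$ on $[0,1]$, Jensen's inequality yields

$$
E\max_F\sum_{t\in J}U_{Ft}\le L\log\sum_FE\exp\Big(\sum_{t\in J}U_{Ft}/L\Big)\le Ln\log2+\frac{C|J|b^2}n.
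$$

Therefore $E\max_FB_F\le C(bn/T+b^2/n)=O(\eta a_N)$. By (B.2), for some $c>0$,

$$
\liminf_{N\to\infty}P(\Gamma\ge ca_N)>0. \tag{B.3}
$$

### B.4 The Bound (3.2) Would Force a Gain of $o_p(a_N)$

Suppose that (3.2) holds. Then $N\Delta_K=O_p(b_K^2/N)$. Every node $j$ other than a leaf has a follower with weight at least $1/2$. So, with probability tending to one, all such nodes satisfy

$$
|\hat\theta_{\hat h_j}(\tau_K)-\theta^0_{h_j^0}(\tau_K)|^2\le4N\Delta_K<b_K^2/4.
$$

We work on this event. The true values $0$ and $b_K$ both occur among these nodes, and there are only two labels. After exchanging the labels if necessary, $\hat\theta_1(\tau_K)<b_K/2<\hat\theta_2(\tau_K)$, and only leaves can be mislabelled.

Let $\widehat F$ be the set of mislabelled leaves. Each contributes at least $b_K^2/(4n^2)$ to $N\Delta_K$, so

$$
|\widehat F|=O_p(n^2/N)=O_p(\eta n). \tag{B.4}
$$

Let $u_k\in\mathbb R^4$ be the error in $(\hat\theta_1,\hat\theta_2,\hat\nu,\hat\gamma)$ at $\tau_k$. The paired nodes are correctly labelled, so $\|u_k\|^2\le C\Delta_k$. Theorem 1 and (B.1) then give

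$$
\frac1K\sum_k\|u_k\|^2=O_p(1/T),\qquad\frac1K\sum_k|\hat\theta_2(\tau_k)-\hat\theta_1(\tau_k)|^2=O_p(b^2). \tag{B.5}
$$

Let $S_{ik}$ be the score in (A.1), and let $S_{1k,j}$ be the coordinate of the hub's score that belongs to leaf $j$. Since $q\ge0$,

$$
\Gamma\le\frac1K\sum_{k,i}S_{ik}^\top\hat\delta_{ik}
=\frac1K\sum_k\Big\{P_k^\top u_k+\frac{\hat\theta_2(\tau_k)-\hat\theta_1(\tau_k)}n\sum_{j\in\widehat F}S_{1k,j}\Big\}. \tag{B.6}
$$

Here $P_k=T^{-1}\sum_{i,t}\{\tau_k-I(V_{it}<b_k)\}\mathcal X_{it}$ is the pooled score under the true labels, with

$$
\mathcal X_{it}=\Big(\sum_{j:\,h_j^0=1}w_{ij}Y_{j(t-1)},\ \sum_{j:\,h_j^0=2}w_{ij}Y_{j(t-1)},\ Y_{i(t-1)},\ x_{it}\Big)^\top.
$$

The summands of $P_k$ are bounded, centered and uncorrelated, so $E\|P_k\|^2\le CN/T$. Also, $E\|S_{1k}\|^2\le Cn/T$ by (A.2), and $|\sum_{j\in\widehat F}S_{1k,j}|\le|\widehat F|^{1/2}\|S_{1k}\|$. Applying the Cauchy–Schwarz inequality over $k$ in (B.6), together with (B.4) and (B.5), gives

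$$
\Gamma=O_p(\sqrt N/T)+O_p(a_N\sqrt\eta)=o_p(a_N),
$$

because $\sqrt N/T=N^{-5/2}$ and $\eta\ge1/\log N$. This contradicts (B.3). ∎
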